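# Statistical Top-$k$ Beyond Initialization: How Accurate Can the Weights Make It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical top-$k$, the selection rule of the Spark Transformer, keeps the scores that exceed their mean by a fixed multiple of their standard deviation. On $d$ independent Gaussian scores, at constant sparsity $k/d$, it keeps $k\pm O(\sqrt{d\log(1/\delta)})$ of them with probability $1-\delta$. We ask how far this can be improved by choosing the weights that produce the scores, for a linear predictor of rank $r$ and $k<d/2$.

When $k/d$ is fixed and $d\le cr^2$, with $c$ depending on $k/d$, little can be gained. Every predictor has root-mean-square count error $\Omega(\sqrt d)$ on whitened inputs, and error $\Omega(\sqrt{rd}/\log^{O(1)}(ed/r))$ on some input. Gaussian weights match the first bound up to a constant and the second up to the logarithmic factor.

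Sparser layers behave differently. For $r\ge3$ and $2r\le k\le d/(C\log^2d)$, we construct a predictor whose error is $O(r^{2/3}k^{1/3}\log d)$ on every input. For $k>r/2$ and $d\ge Ck(r+\log^2k)$, the best possible worst-case error is exactly $\lfloor r/2\rfloor$.

## 1. Introduction

Sparse layers save computation by evaluating only the neurons with the highest predicted scores. The Spark Transformer (You et al., 2025) computes $d$ scores from $r$ input coordinates with a linear predictor. It selects among them without sorting: it fits a Gaussian to the scores and cuts at the quantile that should leave $k$ of them. The number actually kept determines the cost of the rest of the layer.

You et al. bound the difference between this number and $k$ for independent Gaussian scores, which describes random initialization. For trained models they give empirical evidence. Training could harm the count, but it could also help, since neurons might be arranged so that one switches off whenever another switches on. This raises a question:

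> *If the weights were chosen solely to make statistical top-$k$ accurate, how close to $k$ could the count be kept?*

Two obstacles separate this question from classical discrepancy bounds. ***(Challenge #1) There is only one threshold, and the neurons may have arbitrary norms.*** Their fluctuations can therefore cancel, and our constructions show that they sometimes cancel almost completely. ***(Challenge #2) A variance calculation cannot reach the worst-case error***, which turns out to be larger by a factor of about $\sqrt r$.

**Contributions.** We prove a lower bound that holds for all weights and for all moments of the error up to order $r$ (Section 3). We then introduce **staircase predictors**, which fall below that bound in sparser layers and are exactly optimal in very sparse ones (Section 4). The table lists the resulting bounds on the error of the best predictor.

| Regime | Root-mean-square error, whitened inputs | Worst-case error |
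|---|---|---|
| $k/d\in(0,\frac12)$ fixed, $d\le cr^2$ | $\Theta(\sqrt d)$ | $\sqrt{rd}$, up to a factor $O(\log^{O(1)}(ed/r))$ |
| $6\le 2r\le k\le d/(C\log^2 d)$ | at most $\sqrt r$ | $O(r^{2/3}k^{1/3}\log d)$ |
| $k>r/2$, $d\ge Ck(r+\log^2k)$ | — | exactly $\lfloor r/2\rfloor$ |

## 2. The Count Error of a Linear Predictor

Throughout, $1\le k<d/2$ and $z=Q(1-k/d)>0$, where $Q$ is the standard Gaussian quantile function. Logarithms are natural. Given $x\in\mathbb R^d$, statistical top-$k$ keeps the indices $i$ with
$$x_i>\operatorname{mean}(x)+z\operatorname{std}(x),$$
where the sample variance has denominator $d-1$. For independent, identically distributed Gaussian entries and $d\ge\log(6/\delta)$, Theorem 3.1 of You et al. (2025) states that with probability at least $1-\delta$ the number kept differs from $k$ by at most
$$4\sqrt{d\log(6/\delta)}\,\Big(1+\sqrt{2\log(d/k)}\Big).\tag{1}$$

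A *predictor* is a matrix $K\in\mathbb R^{r\times d}$, which gives the scores $x=K^\top q$ on input $q\ne0$. Let $K_i$ be its columns, $\bar K$ their mean, and $\Sigma=\frac1{d-1}\sum_i(K_i-\bar K)(K_i-\bar K)^\top$. We say that $K$ has *rank $r$* if $\Sigma$ is invertible. If $\Sigma$ is singular, one restricts the inputs to its range and replaces $r$ by its rank.

**Whitening.** The vectors $w_i=\Sigma^{-1/2}(K_i-\bar K)$ satisfy
$$\sum_iw_i=0,\qquad\sum_iw_iw_i^\top=(d-1)I.\tag{2}$$
Since $\operatorname{std}(K^\top q)=|\Sigma^{1/2}q|$, the number of neurons kept on input $q$ is
$$N(\omega)=\#\{i:\langle w_i,\omega\rangle>z\},\qquad\omega=\frac{\Sigma^{1/2}q}{|\Sigma^{1/2}q|}\in S^{r-1}.$$
Conversely, any vectors satisfying (2) form a predictor with this count.

**Error.** With $\sigma$ the uniform probability measure on $S^{r-1}$, define
$$\operatorname{Err}_s(K)=\Big(\int|N-k|^s\,d\sigma\Big)^{1/s},\qquad\operatorname{Err}_\infty(K)=\max_\omega|N(\omega)-k|.$$
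The first quantity refers to *whitened inputs* $q\sim\mathcal N(0,\Sigma^{-1})$. The second is the largest error over all nonzero inputs and involves no distribution.

## 3. A Lower Bound at Constant Sparsity

### 3.1 All Weights, All Moments

Neurons of different norms can add up to a quadratic function of the input, and quadratics can sum to a constant on the sphere. At constant sparsity, however, there are too few neurons to follow a quadratic far into its tails. Some harmonic of bounded degree must survive. The next theorem measures its effect.

**Theorem 3.1.** *For every $p_0\in(0,\frac14)$ there are $c,C>0$ with the following property. Suppose that $p_0\le k/d\le\frac12-p_0$ and $r<d\le cr^2$. Then every predictor $K$ of rank $r$ satisfies, for all $2\le s\le r$,*
$$\operatorname{Err}_s(K)\ge\frac{c\sqrt{sd}}{\Lambda^{C}},\qquad\Lambda=\frac{\log(ed/s)}{\log(er/s)}.$$
*In particular, for each $\alpha\in(0,1)$,*
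$$\operatorname{Err}_s(K)\ge c(\alpha/2)^C\sqrt{sd}\quad(2\le s\le r^{1-\alpha}),\qquad\operatorname{Err}_\infty(K)\ge\frac{c\sqrt{rd}}{\log^C(ed/r)}.$$

**Relation to the Gaussian guarantee.** Suppose that some predictors in this regime have error at most $A\log^\beta(e/\delta)$ on a $1-\delta$ fraction of whitened inputs, for every $\delta$. Integration gives $\operatorname{Err}_s\le C_\beta As^\beta$. Taking $s=2$ forces $A=\Omega(\sqrt d)$. If $A=O(\sqrt d)$, taking $s=\sqrt r\to\infty$ forces $\beta\ge\frac12$. Thus no choice of weights improves either square root in $\sqrt{d\log(6/\delta)}$ while keeping the other.

### 3.2 Tightness

The matching upper bound follows from (1) and standard estimates.

**Proposition 3.2.** *Let $p_0\le k/d<\frac12$ and $r<d$, and let $K$ have independent standard Gaussian entries. Then $\mathbb E\operatorname{Err}_s(K)\le C\sqrt{d\min\{s,r\}}$ for $2\le s\le\infty$, where $C$ depends only on $p_0$.*

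## 4. Staircase Predictors

A sparser layer has enough neurons to follow a quadratic. Fix integers $n,L\ge1$ with $2nrL\le d$, orthogonal matrices $O_1,\dots,O_n$, an amplitude $A>0$, and an offset $\gamma\in(0,\frac12]$. The *staircase predictor* has the columns
$$\pm z\sqrt{\frac A{a+\gamma}}\;O_b^\top e_j\qquad(0\le a<L,\ \ 1\le b\le n,\ \ 1\le j\le r),$$
padded with zero columns. These satisfy (2) exactly when
$$2nz^2A\sum_{a=0}^{L-1}\frac1{a+\gamma}=d-1.\tag{3}$$
In that case, writing $x_{bj}=(O_b\omega)_j$, one neuron of the pair $(a,b,j)$ is kept if $Ax_{bj}^2>a+\gamma$, and neither is kept otherwise. Hence
$$N(\omega)=\sum_{b,j}\min\big\{L,\lceil Ax_{bj}^2-\gamma\rceil\big\}.\tag{4}$$
Since $\sum_jx_{bj}^2=1$, the count varies only through rounding and truncation at $L$.

### 4.1 Polylogarithmic Sparsity

Using more bases increases the rounding error, but reduces the loss when an input saturates a few directions. Balancing the two gives the exponent $1/3$.

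**Theorem 4.1.** *There is an absolute constant $C$ such that, if $r\ge3$ and $2r\le k\le d/(C\log^2d)$, there are predictors $K$ and $K'$ of rank $r$ with*
$$\operatorname{Err}_2(K)\le\sqrt r,\qquad\operatorname{Err}_\infty(K')\le Cr^{2/3}k^{1/3}\log d.$$

The sparsity assumption in Theorem 3.1 is therefore essential, even if $\sqrt{sd}$ is weakened to $\sqrt{sk}$. For example, take $d\approx r^{3/2}$. The best worst-case error is $r^{5/4+o(1)}$ at constant sparsity, and at most $r^{7/6+o(1)}$ at sparsity $1/(C\log^2d)$.

### 4.2 The Exact Optimum in Very Sparse Layers

With enough width, truncation disappears and the staircase meets a geometric lower bound.

**Theorem 4.2.** *For every predictor $K$ of rank $r$, either $\min N=0$ or $\max N-\min N\ge r-1$. Consequently,*
$$\operatorname{Err}_\infty(K)\ge\min\{k,\lfloor r/2\rfloor\}.$$
*If $k>r/2$ and*
$$d-1\ge2(k+1)\max\{r,\ z^2(2+\log(k+1))\},\tag{5}$$
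*then an explicit staircase predictor has $\operatorname{Err}_\infty=\lfloor r/2\rfloor$.*

Since $z^2\le2\log(d/k)$, condition (5) holds whenever $d\ge Ck(r+\log^2k)$ for a suitable absolute constant $C$.

**The Spark configurations.** The feed-forward layers of You et al. use $r=1024$ and $k=1106$. For any predictor of full rank, some input therefore misses the target by at least $512$ neurons, or 46% of $k$. For their attention parameters, $r=128$ and $k=256$, the lower bound is $64$. It is attained by suitable keys for every $d\ge65{,}793$.

## 5. Discussion and Related Work

Thresholds from fitted distributions were used for gradient compression by Shi et al. (2019) and Abdelmoniem et al. (2021). Park et al. (2026) use a Gaussian threshold as a filter before exact selection. Theorem 4.2 shows that, for $r\ge2$, the mean-and-deviation threshold alone cannot return exactly $k$ neurons on every input.

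### 5.1 Is this a discrepancy problem?

The closest earlier results concern spherical cap discrepancy. Beck (1984) showed that any $d$ points on $S^{r-1}$ have a cap with count error at least $c_rd^{1/2-1/(2(r-1))}$. Bilyk and Brauchart (2025) and Brauchart et al. (2026) give dimension-explicit $L^2$ bounds, averaged over radii. Bilyk et al. (2023) treat special single radii in fixed dimension. Heitsch and Henrion (2025) note a lower bound of $\min\{r,d\}/2$ when the radius is free. For boxes, Dick (2026) proves that the exponent $2$ in the inverse star discrepancy is optimal.

The cap results concern points of equal norm. Here the designer chooses a separate radius for each neuron, and the input cannot vary those radii. The staircase construction exploits this freedom, so those results do not carry over.

Our proof uses two known ideas. The projection in Lemma A.2 is a dual form of Vybíral's (2020) variant of the Schur product theorem. Following a gradient and controlling higher-order terms by a polynomial inequality appears in Dinur et al. (2007) and Barak et al. (2015).

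### 5.2 How evenly can caps cover a sphere?

Bárány et al. (2014) proved that an $a$-fold cover of $S^{r-1}$ by open sets without antipodal pairs has a point of multiplicity at least $a+\lceil(r-1)/2\rceil$. They conjectured $a+r-1$ for $a\ge2$. Theorem 4.2 gives that value in the special case of caps smaller than a hemisphere, by an extreme-point argument of a familiar kind. For $a=1$, Blondal et al. (2026) obtain multiplicity $r$ for all finite open covers whose sets lie in open hemispheres.

### 5.3 What remains open?

We do not know whether the logarithmic factor or the restriction $d\le cr^2$ in Theorem 3.1 can be removed. Its constants come from a compactness argument, so it gives no numerical bound at a particular model size. We do not claim that the exponent $1/3$ in Theorem 4.1 is optimal.

Our results also concern only the count, on whitened or worst-case inputs. The inputs arising in a trained network may be more favorable, and we make no claim about the model quality of staircase predictors.

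## References

- A. M. Abdelmoniem, A. Elzanaty, M.-S. Alouini, M. Canini (2021). An efficient statistical-based gradient compression technique for distributed training systems. *MLSys*.
- K. Atkinson, W. Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere*. Springer.
- B. Barak et al. (2015). Beating the random assignment on constraint satisfaction problems of bounded degree. *APPROX/RANDOM*.
- I. Bárány, R. Fabila-Monroy, B. Vogtenhuber (2014). $(n,m)$-fold covers of spheres. arXiv:1410.0056.
- J. Beck (1984). Sums of distances between points on a sphere. *Mathematika* 31.
- W. Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.
- D. Bilyk, J. S. Brauchart (2025). On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984.
- D. Bilyk, M. Mastrianni, S. Steinerberger (2023). Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.
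- A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak (2026). Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148.
- J. S. Brauchart, J. Dick, F. Pillichshammer (2026). Spherical cap $L_2$ discrepancy: blessing of dimensionality and a distance-kernel variant. arXiv:2604.21340.
- E. Carlen, E. Lieb, M. Loss (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14.
- J. Dick (2026). Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571.
- I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.
- H. Heitsch, R. Henrion (2025). On the Lipschitz continuity of the spherical cap discrepancy around generic point sets. arXiv:2504.05967.
- J. Park, S. Kim, A. Cheung, I. Stoica (2026). Qrita: high-performance top-k and top-p algorithm for GPUs using pivot-based truncation and selection. arXiv:2602.01518.
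- S. Shi, X. Chu, K. C. Cheung, S. See (2019). Understanding top-k sparsification in distributed deep learning. arXiv:1911.08772.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- J. Vybíral (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.
- C. You et al. (2025). Spark Transformer: reactivating sparsity in FFN and attention. arXiv:2506.06644.

## Appendix A. Proofs

We repeatedly use the following fact. If $X$ is $\sqrt\nu$ times a coordinate of a uniform unit vector in $\mathbb R^\nu$, its even moments are at most those of a standard Gaussian. Hence
$$\mathbb Ee^{X^2/4}\le\sqrt2.\tag{A.1}$$

### A.1 Proof of Theorem 3.1

Constants in this subsection depend only on $p_0$. We have $z\ge z_0:=Q(\frac12+p_0)>0$. The hypothesis $r<d\le cr^2$ forces $r>1/c$, so we may take $r$ as large as needed. If $\int N\,d\sigma<k/2$, then $\operatorname{Err}_s\ge k/2\ge p_0\sqrt{sd}/2$ and we are done. We therefore assume $\int N\,d\sigma\ge k/2$.

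**Spherical harmonics.** We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors and tensors. We write $|\cdot|$ for their Hermitian norm and $\|\cdot\|_t$ for the norm of $L^t(\sigma)$. Let $\mathcal H_j$ be the space of real homogeneous harmonic polynomials of degree $j$. Its dimension satisfies $D_j\le\binom{r+j-1}j$, and $D_j\sim r^j/j!$ for fixed $j$. We need three standard facts.

1. For a unit vector $u$, let $\xi$ be a uniform unit vector in $u^\perp$ and put $\zeta=u+\sqrt{-1}\,\xi$. By Laplace's formula (Atkinson and Han, 2012),
$$Z_j^u(y)=\sqrt{D_j}\;\mathbb E\langle\zeta,y\rangle^j$$
is the zonal harmonic with axis $u$ and $\|Z_j^u\|_2=1$.

2. For a real tensor $S$ of order $j$, let $S^\circ$ be its orthogonal projection onto the symmetric trace-free tensors. Put $H_S(y)=\langle S^\circ,y^{\otimes j}\rangle\in\mathcal H_j$ and $b_j=j!/\big(r(r+2)\cdots(r+2j-2)\big)$. Wick's formula gives $\int\langle U,\omega^{\otimes j}\rangle H_S\,d\sigma=b_j\langle U,S^\circ\rangle$ for symmetric $U$. Since $\langle\zeta,\zeta\rangle=0$, the tensor $\zeta^{\otimes j}$ is trace-free. Therefore
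$$\|H_S\|_2^2\le b_j|S|^2,\qquad\int\langle\zeta,\omega\rangle^jH_S(\omega)\,d\sigma=b_j\langle S,\zeta^{\otimes j}\rangle.\tag{A.2}$$

3. For $H\in\mathcal H_j$ and $t\ge2$, hypercontractivity gives $\|H\|_t\le t^{j/2}\|H\|_2$ (Beckner, 1992).

Write $w_i=|w_i|u_i$ with $|u_i|=1$. Expand the indicator of neuron $i$ as
$$f_i(\omega)=\mathbf 1\{\langle w_i,\omega\rangle>z\}=\sum_{j\ge0}a_{ij}Z_j^{u_i}(\omega).$$
Parseval's identity and Chebyshev's inequality give $\sum_ja_{ij}^2\le\min\{1,|w_i|^2/(rz^2)\}$. By Cauchy–Schwarz and (2), every positive semidefinite matrix $\Gamma$ then satisfies
$$\sum_i|a_{ij}|\sqrt{u_i^\top\Gamma u_i}\le\Big(\frac d{rz^2}\sum_iw_i^\top\Gamma w_i\Big)^{1/2}\le\frac d{z_0}\sqrt{\frac{\operatorname{tr}\Gamma}r}.\tag{A.3}$$

Let $F_i=\sum_ja_{ij}Z_j^{u_i}$ be the Poisson extension of $f_i$ to the open unit ball, and put $F=\sum_iF_i-k$. Then $0\le F_i\le1$. On every smaller sphere centered at the origin, the normalized $L^s$ norm of $F$ is at most $\operatorname{Err}_s(K)$.

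We first find a degree that survives. Next we show that $\nabla F$ correlates with a well-spread vector field. Finally we move along that field.

**Lemma A.1.** *There is an integer $m_0=m_0(p_0)$ such that, if $r\ge m_0$, some even $m\in[4,m_0]$ has $|\sum_ia_{im}|\ge d/m_0$.*

*Proof.* Define
$$G(x)=\frac1d\,\#\{i:|w_i|\,|x|>z\sqrt r\}.$$
This function is even and nondecreasing in $|x|$. Since $\sum_i|w_i|^2\le rd$, we have $0\le G(x)\le\min\{1,x^2/z_0^2\}$.

Let $X_r=\sqrt r\,\omega_1$, and let $\pi_{j,r}$ be its orthonormal polynomials, so that $Z_j^u(\omega)=\pi_{j,r}(\sqrt r\langle u,\omega\rangle)$. For even $j$,
$$\mathbb E\,G(X_r)\pi_{j,r}(X_r)=\frac2d\sum_ia_{ij}.$$
In particular, $\mathbb EG(X_r)\ge k/d\ge p_0$.

If the lemma fails, there is a sequence of instances with $r\to\infty$ along which this expression tends to zero for every even $j\ge4$. By Helly's selection theorem, we may assume that $G$ converges pointwise to a function $G_\infty$.

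The density of $X_r$ converges to the Gaussian density and is at most $Ce^{-x^2/4}$ for $r\ge6$. The coefficients of $\pi_{j,r}$ converge to those of the normalized Hermite polynomial. By dominated convergence, $G_\infty$ has Gaussian mean at least $p_0$ and is orthogonal to all Hermite polynomials of even degree at least $4$.

Being even, $G_\infty$ equals $\beta_0+\beta_2x^2$ almost everywhere. Boundedness gives $\beta_2=0$, and $0\le G_\infty\le x^2/z_0^2$ gives $\beta_0=0$. This contradicts the positive mean. ∎

Fix this $m$ and write $m=2\ell$, so that $\ell\ge2$.

**Lemma A.2.** *If $c$ is small enough, there is a vector field $V:S^{r-1}\to\mathbb R^r$ with components in $\mathcal H_{m-1}$ such that*
$$\int|V|^2\,d\sigma\le1,\qquad\|\langle e,V\rangle\|_2\le\frac C{\sqrt r}\ \text{ for all unit }e,\qquad\Big|\int\langle\nabla F(\omega/8),V(\omega)\rangle\,d\sigma\Big|\ge c_1\sqrt{rd}.$$

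*Proof.* For a tensor $S$, let $S[e]$ denote its contraction with $e$ in the first slot. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_i^{\otimes\ell}\}$. Choose an orthonormal basis $(E_\alpha)$ of this span. It consists of at most $d$ symmetric tensors.

Define a positive semidefinite matrix $R$ by $e^\top Re=\sum_\alpha|E_\alpha[e]|^2$, so that $\operatorname{tr}R\le d$. For a constant $\varepsilon>0$ to be chosen, let $P$ project onto the eigenspaces of $R$ with eigenvalue at most $d/(\varepsilon r)$. Then $\operatorname{tr}(I-P)\le\varepsilon r$. Define $T$ and $V$ by
$$T=\sum_\alpha\big((P\otimes I)E_\alpha\big)\otimes E_\alpha,\qquad\langle e,V\rangle=\frac{H_{T[e]}}{\sqrt{d\,b_{m-1}}},$$
where $P\otimes I$ applies $P$ to the first slot.

Orthonormality gives $|T[e]|^2=e^\top PRPe$. By (A.2), $\|\langle e,V\rangle\|_2^2\le e^\top PRPe/d$. This proves the first two claims, with $C=\varepsilon^{-1/2}$.

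For the third claim, let $\zeta_i$ be the random vector of Fact 1 for $u=u_i$, and put $J_i=\mathbb E\langle T,\zeta_i^{\otimes m}\rangle$. The components of $\nabla Z_j^u$ lie in $\mathcal H_{j-1}$, so only $j=m$ contributes to the integral. Fact 1 and (A.2) give
$$\int\langle\nabla F(\omega/8),V(\omega)\rangle\,d\sigma=8^{1-m}\,m\sqrt{\frac{D_mb_{m-1}}d}\;\sum_ia_{im}J_i.\tag{A.4}$$
Here $m^2D_mb_{m-1}\sim mr$, so this quantity is at least $r$ for large $r$. It remains to show that $J_i$ is close to $1$ on average.

Drop the index $i$ and put $\Delta=\zeta^{\otimes\ell}-u^{\otimes\ell}$. Since $\Pi u^{\otimes\ell}=u^{\otimes\ell}$ and $\langle\zeta,u\rangle=1$,
$$\langle T,\zeta^{\otimes m}\rangle=\langle(P\otimes I)\zeta^{\otimes\ell},\Pi\zeta^{\otimes\ell}\rangle=\langle P\zeta,u\rangle+\langle(P\otimes I)\zeta^{\otimes\ell},\Pi\Delta\rangle.$$
Taking expectations and using $|\zeta|^2=2$, we get
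$$|J-1|\le|(I-P)u|^2+2^{\ell/2}\,\mathbb E|\Pi\Delta|.$$

The tensor $\Delta$ is a sum of $2^\ell-1$ tensor products of $u$ and $\xi$, with coefficients of modulus one. There are two kinds of terms.

- If a product $X$ contains both $u$ and $\xi$, symmetry gives $|\langle E_\alpha,X\rangle|\le|E_\alpha[u][\xi]|$. Since $\mathbb E\xi\xi^\top\preceq I/(r-1)$, it follows that $\mathbb E|\Pi X|^2\le u^\top Ru/(r-1)$.
- For $X=\xi^{\otimes\ell}$, let $\xi'$ be an independent copy of $\xi$. The Frobenius norm of $\Pi$ is at most $\sqrt d$, and $\ell\ge2$. Hence
$$\mathbb E|\Pi X|^2=\langle\Pi,\mathbb EXX^\top\rangle\le\sqrt d\,\big(\mathbb E\langle\xi,\xi'\rangle^{2\ell}\big)^{1/2}\le\frac{\sqrt{3d}}{r-1}.$$

Consequently,
$$|J_i-1|\le|(I-P)u_i|+C'\sqrt{u_i^\top Ru_i/r}+C'(d/r^2)^{1/4},$$
where $C'$ depends only on $m_0$. Apply (A.3) with $\Gamma=I-P$ and with $\Gamma=R/r$, and use $|a_{im}|\le1$ for the last term. This gives
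$$\sum_i|a_{im}|\,|J_i-1|\le d\Big(\frac{\sqrt\varepsilon}{z_0}+\frac{C'\sqrt c}{z_0}+C'c^{1/4}\Big)\le\frac d{2m_0}$$
for small enough $\varepsilon$ and $c$. By Lemma A.1, $|\sum_ia_{im}J_i|\ge d/(2m_0)$. Substitution in (A.4) finishes the proof. ∎

**Lemma A.3.** *For every integer $M\ge2$ and every $0<h\le\min\{\frac18,\sqrt{s/r}\}$,*
$$h\int|\langle\nabla F(\omega/8),V(\omega)\rangle|\,d\sigma\le CM\operatorname{Err}_s(K)+CMd\,\big(ChM^{m/2}\big)^M.$$

*Proof.* For a fixed $\omega$, put
$$v=\frac{V(\omega)}{1+|V(\omega)|},\qquad\varphi_i(\tau)=F_i(\omega/8+\tau v),\qquad\varphi=\sum_i\varphi_i-k.$$

*Step 1: $\varphi$ is close to a polynomial.* Let $y\in\mathbb C^r$ with $|y|\le\frac14$. Then
$$|\langle\zeta_i,y\rangle|^2\le2|\langle u_i,y\rangle|^2+2|\langle\xi_i,y\rangle|^2\le\tfrac18.$$
The series for $F_i$ therefore converges uniformly on this complex ball. By Cauchy–Schwarz and $\sum_jD_jt^j\le(1-t)^{-r}$,
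$$|F_i(y)|\le\mathbb E\big(1-|\langle\zeta_i,y\rangle|^2\big)^{-r/2}\le e^{2r|\langle u_i,y\rangle|^2}\,\mathbb Ee^{2r|\langle\xi_i,y\rangle|^2}\le2e^{2r|\langle u_i,y\rangle|^2}.$$
For the last inequality, split $y$ into real and imaginary parts. By convexity, the expectation is at most $\sup_{|e|\le1}\mathbb Ee^{r\langle\xi_i,e\rangle^2/8}$ over real $e$, and (A.1) applies with $\nu=r-1$.

Put
$$Y_i=8+\sqrt r\,|\langle u_i,V(\omega)\rangle|,\qquad B_i=2e^{4+r\langle u_i,\omega\rangle^2/16}.$$
The preceding bound gives $|\varphi_i|\le B_i$ on the complex disc $|\tau|\le1/Y_i$. So the $j$th Taylor coefficient of $\varphi_i$ has modulus at most $B_iY_i^j$.

On $[-h,h]$, the function $\varphi_i$ differs from its Taylor polynomial of degree $M-1$ by at most $3B_i(2hY_i)^M$. If $2hY_i\le1$, this follows by summing the tail of the series. Otherwise it follows from $|\varphi_i|\le1$ and $\sum_{j<M}(hY_i)^j\le2(2hY_i)^M$.

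Let $\rho(\omega)=3\sum_iB_i(2hY_i)^M$. Bernstein's inequality says that a polynomial $\pi$ of degree at most $M$ satisfies $h|\pi'(0)|\le M\max_{[-h,h]}|\pi|$. Applied to the Taylor polynomial of $\varphi$, it gives
$$h\,|\langle\nabla F(\omega/8),v\rangle|\le M\Big(\max_{[-h,h]}|\varphi|+\rho(\omega)\Big).\tag{A.5}$$
We have $\|B_i\|_4\le C$ by (A.1), and $\|Y_i\|_{4M}\le CM^{m/2}$ by Fact 3 and Lemma A.2. Hölder's inequality yields
$$\|\rho\|_2\le Cd\,(ChM^{m/2})^M.\tag{A.6}$$

*Step 2: $\varphi$ is controlled by $\operatorname{Err}_s$.* Extend $F$ by zero outside the open unit ball. Let $g\sim\mathcal N(0,I/(8r))$ and put
$$W(\omega)=\big(\mathbb E_g|F(\omega/8+g)|^s\big)^{1/s}.$$
For uniform $\omega$, the law of $\omega/8+g$ is rotation invariant. Hence $\|W\|_2\le\|W\|_s\le\operatorname{Err}_s(K)$.

Markov's inequality gives $\mathbb P(|g|\le\frac12)\ge\frac12$. By the mean value property of harmonic functions, for $|\tau|\le h$,
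$$|\varphi(\tau)|\le2\,\mathbb E_g|F(\omega/8+\tau v+g)|.$$
The density of $\tau v+g$ relative to the law of $g$ has $L^{s/(s-1)}$ norm
$$\exp\Big(\frac{4r\tau^2|v|^2}{s-1}\Big)\le e^8,$$
because $r\tau^2\le s$ and $s\ge2$. Hölder's inequality now gives $\max_{[-h,h]}|\varphi|\le2e^8W(\omega)$.

Finally, multiply (A.5) by $1+|V(\omega)|$ and integrate. Since $\|1+|V|\|_2\le2$, the lemma follows from Cauchy–Schwarz and (A.6). ∎

**Completing the proof.** Note that $\Lambda\ge1$. Take
$$M=\lceil\Lambda\rceil+1\le3\Lambda,\qquad h=\eta M^{-m}\sqrt{\frac s{er}},$$
with $\eta\le\frac18$ a small constant. Using $M\le2(M-1)$ and $M\le2^{M-1}$, the last term in Lemma A.3 is at most
$$hd\,(C_2M^mh)^{M-1}=hd\,(C_2\eta)^{M-1}\Big(\frac s{er}\Big)^{(M-1)/2}.$$
By the definition of $\Lambda$, we have $(s/er)^\Lambda=s/(ed)$. If $C_2\eta\le1$, the displayed quantity is therefore at most $C_2\eta h\sqrt{rd}$.

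Choose $\eta$ so that also $C_2\eta\le c_1/2$. Lemmas A.2 and A.3 then give
$$\operatorname{Err}_s(K)\ge\frac{c_1h\sqrt{rd}}{2CM}\ge\frac{c\sqrt{sd}}{\Lambda^{m_0+1}}.$$
For $s\le r^{1-\alpha}$ we have $\Lambda\le2/\alpha$, since $d\le r^2$. The worst-case bound follows from $\operatorname{Err}_\infty\ge\operatorname{Err}_r$. ∎

### A.2 Proof of Proposition 3.2

The centered Gaussian matrix has a uniformly random row space in $\mathbf 1^\perp$. For uniform $\omega$, the vector $(\langle w_i,\omega\rangle)_i$ is thus uniform on the sphere of radius $\sqrt{d-1}$ in $\mathbf 1^\perp$. This is also the law of a standardized Gaussian sample, so (1) applies. When $\log(6/\delta)>d$, that bound holds trivially. Integrating over $\delta$ gives $\mathbb E\operatorname{Err}_s(K)^s\le(C\sqrt{sd})^s$.

For the bound $C\sqrt{rd}$ we use two standard estimates (Vershynin, 2018, Theorems 8.3.23 and 4.6.1). With $H$ ranging over halfspaces,
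$$\mathbb E\sup_H\big|\#\{i:K_i\in H\}-d\,\mathbb P(K_1\in H)\big|\le C\sqrt{rd},\qquad\mathbb E\sup_{|q|=1}|\operatorname{std}(K^\top q)-1|\le C\sqrt{r/d}.$$
Also $\mathbb E|\bar K|\le\sqrt{r/d}$. The threshold $\theta(q)$ used on a unit input $q$ therefore satisfies $\mathbb E\sup_q|\theta(q)-z|\le C\sqrt{r/d}$. Apply the first estimate to $H=\{y:\langle y,q\rangle>\theta(q)\}$, whose Gaussian measure is within $|\theta(q)-z|$ of $k/d$. ∎

### A.3 Proof of Theorem 4.1

Carlen et al. (2004) proved that $\int\prod_j\psi_j(\omega_j)\,d\sigma\le\prod_j\|\psi_j(\omega_j)\|_2$ for nonnegative functions $\psi_j$. Together with Hoeffding's lemma, this shows that if $\psi$ takes values in an interval of length one, then
$$\mathbb E\exp\Big(\lambda\sum_j\big(\psi(\omega_j)-\mathbb E\psi(\omega_j)\big)\Big)\le e^{r\lambda^2/4}\qquad(\lambda\in\mathbb R).\tag{A.7}$$

**Choice of parameters.** Let $1\le n\le k/(2r)$ and $L=\lfloor d/(2nr)\rfloor\ge d/(4nr)$. Consider
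$$A\in\Big[\frac kn-r,\ \frac kn+r\Big]\subset\Big[\frac k{2n},\ \frac{3k}{2n}\Big].$$
The left side of (3) is strictly decreasing in $\gamma$ and tends to infinity as $\gamma\to0$. We have $\sum_{a<L}(a+\frac12)^{-1}\le2+\log L$ and $z^2\le2\log d$. So at $\gamma=\frac12$ the left side is at most $6k(2+\log d)\log d\le d-1$, provided $C$ is large. Thus (3) has a unique solution $\gamma(A)\in(0,\frac12]$, which is continuous in $A$.

The untruncated count is
$$\widetilde N(\omega)=\sum_{b,j}\lceil Ax_{bj}^2-\gamma\rceil=nA+\sum_{b,j}\psi(x_{bj}),$$
where $\psi(x)=\lceil Ax^2-\gamma\rceil-Ax^2\in[-\gamma,1-\gamma)$. Its mean over $\omega$ does not depend on the $O_b$, is continuous in $A$, and lies within $nr$ of $nA$. We can therefore fix $A$ so that this mean is exactly $k$.

Put $t=8\log d$. For large $C$ we have $L/A\ge d/(6kr)\ge4t/r$. By (4),
$$0\le\widetilde N(\omega)-N(\omega)\le A\sum_{b,j}x_{bj}^2\,\mathbf 1\{x_{bj}^2>4t/r\}.\tag{A.8}$$

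**Root-mean-square error.** Take $n=1$. By (A.7), $\operatorname{Var}\widetilde N\le r/2$. The right side of (A.8) is at most $A\le d$. By (A.1), it is nonzero with probability at most $\sqrt2\,rd^{-8}$. Hence
$$\operatorname{Err}_2\le\sqrt{r/2}+2\sqrt r\,d^{-3}\le\sqrt r.$$

**Worst-case error.** Choose $O_1,\dots,O_n$ independently from Haar measure. Let $\delta=d^{-8}$, and fix a $\delta$-net of the sphere with at most $d^{9r}$ points. Define
$$\widetilde N_\pm(\omega)=\sum_{b,j}\lceil Ax_{bj}^2-\gamma\pm2A\delta\rceil,\qquad U(\omega)=\sum_{b,j}x_{bj}^2\,\mathbf 1\{x_{bj}^2>t/r\}.$$
Passing from $\omega$ to a nearest net point $\omega'$ changes each $x_{bj}$ by at most $\delta$, and its square by at most $2\delta$. A coordinate with $x_{bj}^2>4t/r$ keeps at least half of its magnitude. So (A.8) gives
$$\widetilde N_-(\omega')-4A\,U(\omega')\le N(\omega)\le\widetilde N_+(\omega').\tag{A.9}$$

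Fix a net point $\omega'$. The vectors $O_b\omega'$ are independent and uniform, and we make three estimates.

- Corresponding summands of $\widetilde N_+$ and $\widetilde N_-$ differ by at most the number of integers within $2A\delta$ of $Ax_{bj}^2-\gamma$. At most $A+3$ integers are possible. Each confines $x_{bj}^2$ to an interval of length $4\delta$. This has probability at most $4\sqrt{r\delta}$, because for $r\ge3$ the density of $x_{bj}$ is at most $\sqrt r$. Hence $|\mathbb E\widetilde N_\pm-k|\le4nr(A+3)\sqrt{r\delta}\le1$.
- By (A.7) and independence, $\mathbb P(|\widetilde N_\pm-\mathbb E\widetilde N_\pm|>y)\le2e^{-y^2/(nr)}$.
- With $X=\sqrt r\,x_{bj}$, (A.1) gives $\mathbb E\exp(X^2\mathbf 1\{X^2>t\}/8)\le1+\sqrt2/d$. The inequality of Carlen et al. then yields $\mathbb Ee^{rU/16}\le(1+\sqrt2/d)^{nr/2}\le e$.

By a union bound, some choice of the $O_b$ has $|\widetilde N_\pm-k|\le C'r\sqrt{n\log d}$ and $U\le C'\log d$ at every net point. By (A.9),
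$$\operatorname{Err}_\infty\le C''\Big(r\sqrt{n\log d}+\frac kn\log d\Big).$$
Taking $n=\lfloor(k/2r)^{2/3}\rfloor$ proves the theorem. ∎

### A.4 Proof of Theorem 4.2

**Lower bound.** Suppose that $a=\min N\ge1$. Extend $N$ to $\mathbb R^r$ by $N(y)=\#\{i:\langle w_i,y\rangle>z\}$. Since $z>0$, this function is nondecreasing along rays from the origin and vanishes near the origin.

The set $\Omega=\{y:N(y)\le a-1\}$ is closed, contains a neighborhood of the origin, and lies in the open unit ball. Let $y$ be a point of $\Omega$ of largest norm, so that $0<|y|<1$. Put
$$J=\{i:\langle w_i,y\rangle\ge z\}.$$

We claim that $|J|\ge a+r-1$. Suppose not. At most $a-1$ indices of $J$ satisfy the strict inequality. Choose $J'\subset J$ containing them, with $|J'|=\min\{a-1,|J|\}$. Then $|J\setminus J'|\le r-1$, so some unit vector $e$ is orthogonal to all $w_i$ with $i\in J\setminus J'$.

For small $\tau>0$, only neurons in $J'$ can be active at $y\pm\tau e$. Both points therefore lie in $\Omega$, and one of them has norm greater than $|y|$. This contradiction proves the claim.

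Every neuron in $J$ is active at $y/|y|$, so $\max N\ge a+r-1$. It follows that $\operatorname{Err}_\infty\ge\lceil(r-1)/2\rceil=\lfloor r/2\rfloor$. If instead $\min N=0$, then $\operatorname{Err}_\infty\ge k$.

**Attainment.** Put $k_0=k-\lfloor r/2\rfloor\ge1$. Take the staircase predictor with
$$n=1,\qquad O_1=I,\qquad L=k+1,\qquad A=k_0+r\gamma.$$
Condition (5) gives $2rL\le d$. For $\gamma\le\frac12$ we have $A\le k+\frac12$. The left side of (3) tends to infinity as $\gamma\to0$, and by (5) it is at most $d-1$ at $\gamma=\frac12$. Some $\gamma\in(0,\frac12]$ therefore solves (3).

Since $A<L$, no term of (4) is truncated. For every unit vector $\omega$,
$$N(\omega)=\sum_{j=1}^r\lceil A\omega_j^2-\gamma\rceil\in[A-r\gamma,\ A-r\gamma+r)=[k_0,\ k_0+r).$$
As $N$ is an integer, $k-\lfloor r/2\rfloor\le N(\omega)\le k+\lceil r/2\rceil-1$. Hence $\operatorname{Err}_\infty\le\lfloor r/2\rfloor$, and the lower bound gives equality. ∎
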